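# Dimension Detection via Sieves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ consist of $n$ random points from an unknown $m$-dimensional manifold in $\mathbb R^d$ with positive reach. Cheng and Chiu showed that if $P$ is dense enough, then $m$ can be found with probability $1-2^{-k}$ in $O(kdn^{1+1/k})$ time. We reduce the time to $O(n+dn^{1/k})$ under a weaker density requirement. Most input coordinates are never read.

Our algorithm also handles sparse samples. Let $N$ be the volume of the manifold, normalized by its reach. For fixed $m$, given a bound on $N$ and enough points, the running time is $d+\min\{N,\sqrt{dN}+dN^{1/3}\}$ up to logarithmic factors. We prove a lower bound of $\Omega(d+\sqrt{dN})$, which matches this for $N\le d$ and for $N\ge d^3$. Every method that reads whole points needs $\Omega(d\sqrt N)$ time.

## 1 Introduction.

High-dimensional data are often modeled as a sample $P$ from a manifold $M\subset\mathbb R^d$ whose dimension $m$ is far below $d$. Finding $m$ is the first step in reconstructing or embedding $M$. We study how much of the input this step has to read. The answer depends on the *normalized volume* $N$, which is the volume of $M$ divided by that of an $m$-ball whose radius is the reach of $M$. We keep $N$ explicit, since it determines how far one can simply subsample $P$. Let $n=|P|$.

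In statistics and machine learning, the dimension is usually inferred from distances between sample points [1, 10, 16, 20]. Kim, Rinaldo and Wasserman [13] obtained superexponentially small error probabilities using traveling salesman paths. Grillet and Souto [11] gave explicit sample sizes of order $\sqrt N$ for counting close pairs when the reach is known.

In computational geometry, provable algorithms have been based on Voronoi cells [7], flat fitting [9] and principal components [3]. Cheng and Chiu [2] used slivers to detect $m$ with probability $1-2^{-k}$ in $O(kdn^{1+1/k})$ time, for fixed $k$. They assume a Poisson sample with parameter above $2^{\Theta(m^5)}+2^{\Theta(km^2)}$. This threshold suppresses the dependence on $N$; their Lemma 5.5 requires $n\ge Nn^{1/(12k)}$. Chiu's thesis [4] reports $O(kdm^3n\log n)$ time and polynomially small error for sufficiently dense samples. All these methods spend $\Omega(d)$ time on each point that they use.

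Reading only a few coordinates has been studied for testing linear dimension [14] and for nearest neighbor search, where uniform coordinate sampling helps on favorable inputs [15]. The closest work of this kind is by Herold et al. [12]. After preprocessing a point set, they find an approximate nearest neighbor from a few coordinates of the query. Their structure does not tell whether that neighbor is actually near. We need exactly this information, and a single unread coordinate can change it.

We overcome this with *sieves*. A sieve selects some sample points together with a small region that contains their neighborhoods and is cheap to test for membership. We make no assumption about the position of $M$ relative to the coordinate axes. With only $P$ and $k$ as input, our algorithm returns $m$ with probability $1-2^{-k}$ in $O(n+dn^{1/k})$ time, provided that
$$n\ \ge\ (2km)^{Ckm}+N\,(2m\log(N+2))^{Cm}$$
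for an absolute constant $C$ (Corollary 5.1). For fixed $k$, this improves both the running time and the density requirement of [2].

Given bounds on $m$ and $N$, the algorithm can be tuned further (Corollary 5.2). The table compares it with our lower bounds (Theorem 6.1) when enough points are available. Here $m$ and $k$ are fixed, and powers of $\log N$ are omitted.

| Range | Our time | Lower bound | Lower bound when whole points are read |
|---|---|---|---|
| $N\le d$ | $d$ | $d$ | $d\sqrt N$ |
| $d\le N\le d^3$ | $\min\{N,\,dN^{1/3}\}$ | $\sqrt{dN}$ | $d\sqrt N$ |
| $N\ge d^3$ | $\sqrt{dN}$ | $\sqrt{dN}$ | $d\sqrt N$ |

Thus no subsampling or faster implementation of a method that reads whole points can match our bounds. In the middle range we leave a gap of at most $d^{1/4}$. The results are theoretical, and the logarithmic factors are not optimized.

## 2 Notation.

The manifold $M$ is smooth and compact, has no boundary, and has dimension $m\ge1$. For the analysis we scale it to have reach 1; the algorithm never uses this scale. Let $\mu$ be the uniform probability measure on $M$, and let $B(x,r)$ be the closed ball in $\mathbb R^d$ with center $x$ and radius $r$. Put
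$$V(r)=r^m/N,\qquad L=\lceil\log n\rceil ,$$
where logarithms are to base 2.

Conditioned on its size, a Poisson sample consists of independent points with law $\mu$, so we work with $n$ such points. If the intensity is $\lambda$, then $n\ge\lambda\,\mathrm{vol}(M)/2$ except with probability $e^{-\lambda\,\mathrm{vol}(M)/8}$. A *fresh* point is an input point that has not been used before.

The input is an $n\times d$ array on a real RAM. Reading one entry takes unit time, and so does drawing a uniform, exponential or Gaussian variable. In Sections 3–5, all hidden constants are absolute.

## 3 Cuts and labels.

We use two random ways of splitting $\mathbb R^d$. Both rarely separate nearby points.

A *cut* for distinct points $p,q$ is a hyperplane $x_i=\theta$. The index $i$ is drawn with probability $(p_i-q_i)^2/\|p-q\|^2$, and $\theta$ is uniform between $p_i$ and $q_i$. Importance sampling of coordinates is a standard tool; see [5, 12].

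**LEMMA 3.1.** *A cut for $p,q$ separates two given points $x,y$ with probability at most $\|x-y\|/\|p-q\|$.*

*Proof.* The probability is at most $\sum_i|p_i-q_i|\,|x_i-y_i|/\|p-q\|^2$. Apply the Cauchy–Schwarz inequality. □

A *feature* $f$ for $p,q$ is built from $4L^2$ independent cuts. Its value $f(x)$ is the fraction of these cuts that have $x$ on the same side as $q$. So $f(p)=0$ and $f(q)=1$.

The second construction is an exponential race, as in the consistent sampling of Moulton and Jiang [19]. Fix a *center* $z\in\mathbb R^d$. There are $2d$ *labels* $\alpha=(i,\pm)$. Define $\phi_\alpha(x)=\max\{\pm(x_i-z_i),0\}$, and draw independent standard exponentials $E_\alpha$. We say that $\alpha$ *beats* $\beta$ for $x$ if
$$\phi_\alpha(x)^2/E_\alpha>\phi_\beta(x)^2/E_\beta ,$$
with ties broken in a fixed order. Such a comparison reads at most two coordinates of $x$. The *label of $x$* is the label that beats all others.

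**LEMMA 3.2.** *If $x\ne z$, then $x$ and $y$ have different labels with probability at most $2\|x-y\|/\|x-z\|$.*

*Proof.* Let $a_\alpha$ and $b_\alpha$ be the smaller and the larger of $\phi_\alpha(x)^2$ and $\phi_\alpha(y)^2$. Both points have label $\alpha$ if $a_\alpha/E_\alpha>b_\beta/E_\beta$ for all $\beta\neq\alpha$. This has probability at least $a_\alpha/\sum_\beta b_\beta$. So the labels differ with probability at most
$$\frac{\sum_\alpha(b_\alpha-a_\alpha)}{\sum_\alpha b_\alpha}\le\frac{\|\phi(x)-\phi(y)\|\,(\|\phi(x)\|+\|\phi(y)\|)}{\max\{\|\phi(x)\|,\|\phi(y)\|\}^2}.$$
Finally, $\|\phi(x)\|=\|x-z\|$ and $\|\phi(x)-\phi(y)\|\le\|x-y\|$. □

## 4 Basic algorithm.

The algorithm has integer parameters $u$ and $s$ with $6L^3\le s\le u\le n/(kL^5)$. Roughly, it glances at $u$ points in order to find near neighbors of $s$ points. Define
$$\Gamma=ds+\min\{us,\ u+du/s\}.$$
A sieve outputs a set $K$ of sample points, called *anchors*, and a membership test for a region $F\subset\mathbb R^d$. We use the sieve TREE if $d\le u$ and $u+du/s<us$, and the sieve PEEL otherwise.

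DETECT$(P,k,u,s)$

1. Call SLOPE $k$ times and return the most frequent answer.

SLOPE

1. For $0\le j\le\log u$, let $\Delta_j$ be the smallest output of $L^3$ calls of PROBE$(\lceil u/2^j\rceil)$.
2. Let $g=50\lceil\log L\rceil$. Find the first $j$ with $\Delta_j\ge2^g\Delta_0$, and return the integer nearest to $j/g$. If there is no such $j$, return 0.

PROBE$(w)$

1. Run the sieve on fresh points to obtain $K$ and $F$.
2. Take a set $Y$ of $w$ fresh points, and test each for membership in $F$.
3. Return CLOSEST$(K\cup(Y\cap F))$.

A probe stops and returns $\infty$ if $|K|>13s$, or as soon as its running time exceeds $L^{10}\Gamma$.

CLOSEST$(S)$

1. If $|S|\le L^2$, return the smallest distance between $S\cap K$ and $S\cap Y$, or $\infty$ if either set is empty.
2. Sort $S$ by inner product with a standard Gaussian vector. Split it at a uniformly random position in $[|S|/4,3|S|/4]$. Recurse on both parts and return the smaller answer.

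CLOSEST is a random projection tree, as in [6]. SLOPE uses the scaling law behind the correlation dimension [10]: halving $Y$ multiplies the smallest distance by about $2^{1/m}$. The new ingredients are the two sieves.

The first sieve does not try to find the neighbors of a prescribed point. It moves its point until few other points resemble it. Let $\delta=1/(4L)$.

PEEL

Take a set $X$ of $u$ fresh points. Set $U=X$ and $K=F=\emptyset$. Perform the following round $s$ times.

1. Let $H=U$, let $p$ be the first point of $U$, and start an empty list of features.
2. Let $R=\{x\in\mathbb R^d:|f(x)-f(p)|\le\delta\text{ for all listed }f\}$. If $|R\cap U|\le L$, move $p$ from $U$ to $K$, replace $F$ by $F\cup R$, and end the round.
3. Read $L+1$ points of $R\cap U$, and let $q$ be the one farthest from $p$. Add a feature $f$ for $p,q$ to the list.
   - (a) If at most half of $H$ has $f<1/2$, replace $H$ by $H\cap\{f<1/2\}$.
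   - (b) Otherwise, replace $H$ by $H\cap\{f>1/2\}$ and replace $p$ by $q$.
4. Go to step 2.

Membership in $F$ is tested by evaluating all the features.

The second sieve partitions space recursively and keeps a random part. Random coordinate splits around medians also appear in explainable clustering [18]. Let $T=\lceil u/s\rceil$ and $h=3L$.

TREE

1. Take fresh sets $Z_0,\dots,Z_{h-1}$ of $TL^2$ points each. The only *cell* of depth 0 is $\mathbb R^d$.
2. For $j=0,\dots,h-1$, each cell of depth $j$ that contains at least $L^2$ points of $Z_j$ becomes a *node* $v$, with cell $S_v$. For each such node:
   - (a) Let $t_v=|Z_j\cap S_v|/L^2$, and let $z_v$ be a coordinatewise median of $Z_j\cap S_v$.
   - (b) Draw a new race with center $z_v$, and split $S_v$ by label into cells $S_{v,\alpha}$ of depth $j+1$.

   Cells that do not become nodes are called *leaves*.
3. Let $W=\sum_vt_v$ and $\pi(v)=t_v/W$. Draw a node $v_0$ from $\pi$, and put the labels in random order. Let $I$ consist of the first $D=\lceil2d/t_{v_0}\rceil$ labels. Let $F$ be the union of those cells $S_{v_0,\alpha}$, $\alpha\in I$, that are leaves.
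4. Draw $J=\lceil W/t_{v_0}\rceil$ further independent nodes $v_1,\dots,v_J$ from $\pi$.
5. Take a set $X$ of $u$ fresh points, and compute $K=X\cap F$ using MEMBER.

The leaves partition $\mathbb R^d$. There are at most $W$ nodes, and $T\le W\le hT\le u$.

Suppose that neither of two nodes $v,v'$ is an ancestor of the other, where each node counts as its own ancestor. We say that $v'$ *beats* $v$ for $x$ if, in the race at their lowest common ancestor, the label leading to $v'$ beats the label leading to $v$.

MEMBER$(x)$

1. For $j=1,\dots,J$, reject if $v_j$ beats $v_0$ for $x$.
2. Scan the labels at $v_0$ in the chosen order. Reject as soon as a label outside $I$ beats all earlier labels for $x$.
3. Read all of $x$, locate its leaf, and accept if that leaf is part of $F$.

Steps 1 and 2 never reject a point of $F$, so the test is exact.

**LEMMA 4.1.** *DETECT uses at most $n$ points and runs in $O(kL^{14}\Gamma)$ time in the worst case.*

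*Proof.* There are at most $k(L+1)L^3$ probes, each limited to $L^{10}\Gamma$ time. Each uses at most $3u$ points, because $hTL^2\le6L^3u/s\le u$. □

## 5 Analysis.

For a sufficiently large absolute constant $c$, we assume that
$$s\ge L^{cm}\qquad\text{and}\qquad us\ge NL^{cm}.\tag{1}$$
In particular $m\le L$, and $n$ exceeds any absolute constant that we need. Since $n\le 2^L$, this makes $L!$ larger than each fixed power of $n$ used below.

### 5.1 Technical results.

The upper bound uses the geometry of $M$ only through the following lemma.

**LEMMA 5.1.** *If $x\in M$ and $r\le1/(4m)$, then $V(r)/2\le\mu(B(x,r))\le2V(r)$.*

*Proof.* Corollary 3.4 of [11] gives two bounds on $\mathrm{vol}(M\cap B(x,r))$ for $r<1$. It is at least the volume of a ball of radius $r$ in the unit $m$-sphere. It is at most the volume of a ball of radius $2\arcsin(r/2)$ in the hyperbolic $m$-space of curvature $-2$. For $r\le1/(4m)$, its ratio to the volume of a Euclidean $m$-ball of radius $r$ therefore lies between $(1-r^2/6)^m\ge1/2$ and $e^{2mr^2}\le2$. □

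Let $\rho$ be the largest number with $8m\rho\le1$ and $4uV(2\rho)\le1$. A radius $r>0$ is *small* if $r\le\rho/L^3$. A finite set is *thin* if every ball of radius $\rho$ contains at most $L$ of its points.

**LEMMA 5.2.** *Every ball of radius $\rho$ has measure at most $1/(2u)$. The points of one probe form a thin set with probability at least $1-1/n$.*

*Proof.* A ball of radius $\rho$ that contains a point $x\in M$ lies in $B(x,2\rho)$, which has measure at most $1/(2u)$. If the set is not thin, one of its points has $L$ others within distance $2\rho$. This has probability at most $3u(3/2)^L/L!\le1/n$. □

**LEMMA 5.3.** *CLOSEST$(S)$ takes $O(|S|dL^2)$ time. Suppose that $S$ is thin, $r$ is small, and $S$ contains points $p\in K$ and $y\in Y$ with $\|p-y\|\le r$. Then the output is at most $r$ with probability $1-O(1/L)$.*

*Proof.* The recursion has depth $O(L)$, and each point takes part in at most $L^2$ distance computations. This gives the time bound.

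Consider a call on $t>L^2$ points that include $p$ and $y$. Their projections differ by at most $Lr$, except with probability $O(e^{-L^2/2})$. A point outside $B(p,\rho)$ projects within $Lr$ of $p$ with probability at most $Lr/\rho\le L^{-2}$. So the ranks of $p$ and $y$ differ by $O(L+t/L^2)$ in expectation, and the split separates them with probability $O(L/t+L^{-2})$. The sizes $t$ decrease geometrically, so these bounds sum to $O(1/L)$. □

We analyze the sieves without the time limit. The *cost* of a run of a sieve is its running time plus
$$u\int\big(\text{time to test }y\ +\ d\cdot\mathbf 1[y\in F]\big)\,d\mu(y).$$
A run is *$r$-good* if

- (i) $K$ is thin and $|K|\le13s$;
- (ii) $\sum_{p\in K}\mu(F\cap B(p,r))\ge sV(r)/L^2$;
- (iii) its cost is at most $L^7\Gamma$.

### 5.2 The peeling sieve.

**LEMMA 5.4.** *Each round of PEEL creates at most $L$ features.*

*Proof.* Suppose that step 3 has been executed $L+1$ times in a round. Just after the execution that creates a feature $f$, the value $f(p)$ is 0 or 1, and it lies on the side of $1/2$ that was kept in $H$. Each later move of $p$ stays in the current region $R$, so it changes $f(p)$ by at most $\delta$. The total change is at most $L\delta=1/4$. Hence $p$ still belongs to $H$. But each execution at least halves $H$, so $|H|\le u/2^{L+1}<1$, a contradiction. □

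**LEMMA 5.5.** *If PEEL is the chosen sieve and $r$ is small, a run is $r$-good with probability $1-O(1/n)$.*

*Proof.* There are exactly $s$ anchors, so (i) follows from Lemma 5.2.

For (ii), fix a thin set $X$. Every pair in step 3 then has $\|p-q\|>\rho$. Let $\|x-y\|\le r$. The inequality $|f(x)-f(y)|>\delta$ requires more than $L$ of the $4L^2$ cuts to separate $x$ and $y$. By Lemma 3.1, conditioned on the past, this has probability at most $(4L^2\cdot L^{-3})^L\le n^{-4}$.

There are at most $sL$ features. Therefore
$$\sum_f\sum_{x\in X}\mu\{y\in B(x,r):|f(x)-f(y)|>\delta\}$$
has expectation at most $2sLuV(r)/n^4$. With probability $1-O(1/n)$, it is at most $sV(r)/4$. The sum covers every point of $X$, so it bounds the measure lost around the anchors, however they are chosen. By Lemma 5.1, the sum in (ii) is then at least $sV(r)/4$.

For (iii), we bound $\mu(F)$ by sample compression [17]. Each region $R$ added to $F$ contains at most $L$ points of the current set $U$, including its anchor. Only anchors leave $U$. Hence $|X\cap F|\le sL$.

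Fix in advance the random numbers used to draw the cuts. Then $F$ is determined by the points that serve as $p$ or $q$ in each step. There are at most $3sL$ of them, and there are $2^{O(sL^2)}$ possible records of their indices. For a fixed record, the other points of $X$ are independent of the region that the record defines.

Suppose that this region has measure above $sL^3/u$. Then $u>sL^3$, so there are at least $u/2$ other points. By the Chernoff bound, the probability that the region contains at most $sL$ of them is at most $e^{-sL^3/16}$. A union bound over the records gives $\mu(F)\le sL^3/u$ with probability at least $1-1/n$.

Each round takes $O(L^3(u+d))$ time, and each membership test takes $O(sL^3)$ time. So the cost is $O(L^3s(u+d))$. Whenever PEEL is chosen, $s(u+d)\le2\Gamma$, and (iii) follows. □

### 5.3 The tree sieve.

In this subsection TREE is the chosen sieve, so $d\le n$. Call the tree *balanced* if every node satisfies $\mu(S_v)\le2t_v/T$ and every leaf has measure at most $2/T$.

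**LEMMA 5.6.** *The tree is balanced with probability at least $1-1/n$.*

*Proof.* There are at most $2dT$ cells of depth $j$, and they are independent of $Z_j$. A cell of measure above $2/T$ expects more than $2L^2$ points of $Z_j$. It receives at least half of its expectation, except with probability $e^{-L^2/4}$. Since $t_v\ge1$, this gives the required bounds for all nodes, and for all leaves of depth less than $h$.

Let $\mu_v$ be $\mu$ conditioned on $S_v$, and fix a coordinate $i$. Let $\theta$ be the least number with $\mu_v(x_i\le\theta)\ge1/4$, so that $\mu_v(x_i<\theta)\le1/4$. If $\mu_v(x_i>(z_v)_i)>3/4$, then $(z_v)_i<\theta$, and at least half of $Z_j\cap S_v$ satisfies $x_i<\theta$. By Hoeffding's inequality, this has probability at most $e^{-L^2/8}$.

The cell $S_{v,(i,+)}$ lies in $\{x_i>(z_v)_i\}\cup\{z_v\}$, and the other sign is symmetric. So, outside the exceptional events, each cell has at most $3/4$ of the measure of its parent. The cells of depth $h$ then have measure at most $(3/4)^{3L}\le1/n$. The total failure probability is $O(hdTe^{-L^2/8})\le1/n$. □

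A cell of the tree may depend on all $d$ coordinates. The next lemma shows that testing membership is nevertheless cheap.

**LEMMA 5.7.** *Fix any tree and any point $x$. Over the choices in steps 3 and 4 of TREE, the expected time of MEMBER$(x)$ is $O(L^4(1+d/T))$.*

*Proof.* Extend $v_0,v_1,\dots$ to an infinite independent sequence with law $\pi$. Let $Q$ be the number of iterations executed in step 1.

Fix $1\le j\le W$. Call an index $i\in\{0,\dots,j\}$ a *winner* if $\pi(v_i)<1/j$ and none of $v_0,\dots,v_j$ beats $v_i$ for $x$. If $Q>j$, then 0 is a winner.

Of any two winning nodes, one is an ancestor of the other, since otherwise one would beat the other. So there are at most $h$ distinct winning nodes. A node with $\pi(v)<1/j$ occurs $L$ or more times among the $j+1$ draws with probability at most $2^L/L!$. There are at most $n$ nodes, so the expected number of winners is at most
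$$hL+(j+1)\,n\,2^L/L!=O(L^2).$$
All indices are equally likely to win. Hence $\Pr(Q>j)=O(L^2/j)$, and $\mathrm E[Q]=O(L^3)$.

Now condition on the nodes $v_i$, and suppose that step 1 does not reject. For $\ell\ge D$, step 2 gets past the first $\ell$ labels only if the best of them is among the first $D$. This has probability $D/\ell$. So step 2 takes $O(DL)$ expected time. Step 3 takes $O(dh)$ time and is reached with probability $D/(2d)$, so it also contributes $O(DL)$.

In this case $Q=J\ge W/t_{v_0}$, which gives $D\le1+2dQ/T$. The total expected time is thus $O(L(1+d/T)\,\mathrm E[Q])$. □

**LEMMA 5.8.** *If $r$ is small, a run of TREE is $r$-good with probability $\Omega(1/L)$.*

*Proof.* Let $\sigma(x)$ be the measure of the part of $B(x,r)$ that lies in the leaf of $x$. We first show that
$$\mathrm E\Big[\mathbf 1[\text{balanced}]\int\sigma\,d\mu\Big]\ge V(r)/4.\tag{2}$$
The pairs $(x,y)$ with $\|x-y\|\le r$ have product measure at least $V(r)/2$. By Lemma 5.2, the points within distance $\rho$ of some center have measure at most $hT/(2u)\le h/s$.

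The race at a node is drawn after its cell and center are fixed. So, for a fixed pair, Lemma 3.2 bounds by $2hr/\rho$ the probability of being separated at a node whose center is farther than $\rho$ from $x$. Together with Lemma 5.6, the expected loss is at most $2V(r)(h/s+2h/L^3+1/n)\le V(r)/4$. This proves (2).

Fix a balanced tree and one point $x$ of $X$. Let $v$ be the parent of the leaf of $x$. Then
$$\Pr(x\in F)=\frac{t_v}{W}\cdot\frac{\lceil 2d/t_v\rceil}{2d}\ge\frac1W.$$
Given $x\in F$, each other label belongs to $I$ with probability $(D-1)/(2d-1)\le2/t_v$. Hence
$$\mathrm E[\mu(F)\mid x\in F]\le\frac2T+\frac{2t_v}T\cdot\frac2{t_v}=\frac6T.$$
The other points of $X$ therefore contribute at most $6s$ anchors in expectation. So $|K|\le13s$ with conditional probability at least $1/2$.

Let $G=\mathbf 1[|K|\le13s]\sum_{p\in K}\mu(F\cap B(p,r))$. Since $F$ is a union of leaves, the term for $p$ is at least $\sigma(p)$. By (2) and $W\le6Lu/s$,
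$$\mathrm E[G]\ge\frac u{2W}\cdot\frac{V(r)}4\ge\frac{sV(r)}{48L}.$$
Also $G\le26sV(r)$ always. It follows that $G\ge sV(r)/(96L)$ with probability $\Omega(1/L)$. This event implies (ii) and $|K|\le13s$. Thinness fails with probability at most $1/n$.

Building the tree takes $O(L^4dT)$ time, since $hTL^2$ points are routed through at most $h$ levels each. An accepted point is read in full by MEMBER, so Lemma 5.7 bounds the expected cost by $O(L^4(dT+u+ds))=O(L^4\Gamma)$. By Markov's inequality, (iii) fails with probability $O(L^{-3})$. □

### 5.4 Probes.

**LEMMA 5.9.** *Let $\Delta$ be the output of PROBE$(w)$, where $1\le w\le u$, and let $r$ be small. Then $\Pr(\Delta\le r)\le26wsV(r)$. If $wsV(r)\ge L^4$, then $\Pr(\Delta\le r)\ge1/(2L^2)$.*

*Proof.* A finite output is a distance between one of at most $13s$ anchors and one of $w$ points that are independent of them. The first claim follows from Lemma 5.1.

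By Lemmas 5.5 and 5.8, the run of the sieve is $r$-good with probability at least $1/L^2$. Condition on such a run. Since $K$ is thin, no point lies in more than $L$ of the balls $B(p,r)$ with $p\in K$. So $F\cap\bigcup_{p\in K}B(p,r)$ has measure at least $sV(r)/L^3$. The set $Y$ misses it with probability at most $e^{-L}$.

By (iii) and Lemma 5.3, the expected time of the probe is $O(L^9\Gamma)$. The time limit is therefore exceeded with probability $O(1/L)$. If the points of the probe are thin, CLOSEST misses the pair with probability $O(1/L)$. Altogether,
$$\Pr(\Delta\le r)\ge L^{-2}(1-O(1/L))-1/n\ge 1/(2L^2).\qquad\square$$

### 5.5 Theoretical guarantees.

**THEOREM 5.1.** *There is an absolute constant $c$ for which the following holds. Let $P$ consist of $n\ge4$ independent uniform points from a manifold $M\subset\mathbb R^d$ of dimension $m$ and normalized volume $N$. Let $k,u,s$ be positive integers with*
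$$L^{cm}\le s\le u\le n/(kL^5)\qquad\text{and}\qquad us\ge NL^{cm}.$$
*Then DETECT$(P,k,u,s)$ returns $m$ with probability at least $1-2^{-k}$. Its worst-case running time is*
$$O\big(kL^{14}\,(ds+\min\{us,\ u+du/s\})\big).$$

*Proof.* Lemma 4.1 gives the time bound.

Consider one call of SLOPE and an index $j\le g(m+1)$. We have $2^j\le L^{200m}\le u$, so $\Delta_j$ is computed. Let $w_j=\lceil u/2^j\rceil$, and define $r_j$ by $w_jsV(r_j)=L^4$. Then $usV(r_j)\le L^{204m}$, and (1) gives
$$r_j\le L^{204-c},\qquad uV(r_j)\le L^{(204-c)m}.$$
For large $c$, these imply $8mL^3r_j\le1$ and $4uV(2L^3r_j)\le1$. So $r_j$ is small.

By Lemma 5.9, $\Delta_j>r_j$ with probability at most $e^{-L/2}$, and $w_jsV(\Delta_j)\le L^{-6}$ with probability at most $26/L^3$. There are at most $L+1$ indices. Hence, with probability at least $15/16$,
$$L^{-6}\le w_jsV(\Delta_j)\le L^4\qquad\text{for all }j\le g(m+1).$$
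Since $2^{j-1}\le w_0/w_j\le2^j$, this yields
$$\big|\,m\log(\Delta_j/\Delta_0)-j\,\big|\le11\log L.$$
The first $j$ with $\Delta_j\ge2^g\Delta_0$ therefore satisfies $|j-gm|\le11\log L+1<g/2$, and SLOPE returns $m$.

The $k$ calls are independent. The probability that at least half of them fail is at most $2^k16^{-k/2}=2^{-k}$. □

The first corollary is the direct improvement of the main theorem of [2]. It needs no knowledge of $m$, $N$, the reach or the intensity.

**COROLLARY 5.1.** *There is an absolute constant $c'$ such that, if $n\ge L^{c'km}$ and $n\ge NL^{c'm}$, then $m$ can be found from $P$ and $k$ with probability at least $1-2^{-k}$ in $O(n+dn^{1/k})$ time.*

*Proof.* Take $s=\lceil n^{1/(3k)}\rceil$ and $u=\lfloor n/(L^{15}s)\rfloor$. For large $c'$, the first hypothesis gives $k\le L$, $L^{15}\le n^{1/(3k)}$ and $L^{cm}\le s\le u\le n/(kL^5)$. The second gives $us\ge n/(2L^{15})\ge NL^{cm}$. So Theorem 5.1 applies, with time $O(L^{15}(ds+us))=O(dn^{1/k}+n)$. □

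Both hypotheses hold when $n\ge(2km)^{Ckm}+N(2m\log(N+2))^{Cm}$ for a large absolute constant $C$. This is the form stated in the introduction.

**COROLLARY 5.2.** *Fix $k$. Suppose that upper bounds $m$ and $N\ge1$ on the dimension and the normalized volume are given, and that $n\ge2kL^{cm+5}\sqrt N$. Then the dimension can be found with probability at least $1-2^{-k}$ in time*
$$L^{O(m)}\Big(d+\frac{dN}n+\min\{N,\ \sqrt{dN}+dN^{1/3}\}\Big).$$

*Proof.* Let $n'=n/(2kL^{cm+5})$. For any $x$ with $\sqrt N\le x\le\min\{N,n'\}$, Theorem 5.1 applies with $u=\lceil L^{cm}x\rceil$ and $s=\lceil L^{cm}N/x\rceil$. The time is
$$L^{O(m)}\big(dN/x+\min\{N,\ x+dx^2/N\}\big).$$
Take the better of $x=\min\{N,n'\}$ and $x=\min\{\sqrt{dN},N^{2/3},n'\}$. □

*Remark.* Surplus points can be discarded, so we may assume $L=O(\log N+m\log 2m)$ in Corollary 5.2. This gives the upper bounds in the table of Section 1.

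## 6 Lower bound.

In this section and the appendix, constants may depend on $m$. The hard instances are tori whose points have only a few nonzero coordinates. The following lemma is proved in the appendix.

**LEMMA 6.1.** *Let $A$ and $J$ be sufficiently large integers, and let $\mathbb T=\mathbb R/2\pi\mathbb Z$. There are a circle $\mathcal C$, divided into $A$ equal arcs of $J$ equal segments each, an embedding $\Phi:\mathcal C\times\mathbb T^{m+1}\to\mathbb R^{(2m+3)A}$, and a random smooth map $\eta:\mathcal C\to\mathbb T^2$ with the following properties.*

- *(i) Let $M_1$ be the image of $\Phi$, and let $M_0=\{\Phi(t,\eta(t),\theta'):t\in\mathcal C,\ \theta'\in\mathbb T^{m-1}\}$. These are connected manifolds of dimensions $m+2$ and $m$, each with normalized volume $O(AJ)$.*
- *(ii) On both manifolds, uniform parameters give uniform points.*
- *(iii) Each coordinate of $\Phi(t,\theta)$ vanishes unless $t$ lies in one of four arcs determined by that coordinate.*
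- *(iv) Independent variables are attached to the endpoints of the segments. Each $\eta(t)$ is uniform in $\mathbb T^2$ and depends only on the two variables of the segment containing $t$.*

**THEOREM 6.1.** *Fix $m\ge1$, and let $d$ and $N$ be sufficiently large. Suppose that an algorithm, given $n$ independent uniform points, finds the dimension with probability at least $2/3$ for every connected manifold in $\mathbb R^d$ of dimension $m$ or $m+2$ and normalized volume at most $N$. Then, in the worst case, it reads*
$$\Omega\big(d+\sqrt{dN}+\min\{d,N\}\cdot N/n\big)$$
*entries, and it inspects $\Omega(\sqrt N)$ different points.*

*Proof.* Suppose that the algorithm reads at most $Q$ entries.

First divide the coordinates into blocks of size $m+3$, and place a unit sphere of dimension $m$ or $m+2$ in a random block. The algorithm sees only zeros until it reads from that block. Hence $Q=\Omega(d)$.

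Next apply Lemma 6.1 with $A=\Theta(\min\{d,N\})$ and $AJ=\Theta(N)$. Choose the constants so that both manifolds fit in $\mathbb R^d$ and have normalized volume at most $N$. Write the $l$-th input point as $\Phi(t_l,\theta_l)$.

We give the algorithm a stronger oracle. It may ask whether $t_l$ lies in a given arc. The pair $(t_l,\theta_l)$ is *revealed* when the answer is yes, or when $\lfloor A/2\rfloor$ arcs have been excluded for that point. By (iii), four such questions simulate reading one entry.

A *collision* occurs when two revealed points lie in equal or adjacent segments. Under both $M_0$ and $M_1$, the $t_l$ are independent and uniform. By (iv), each newly revealed $\theta_l$ is uniform and independent of the past and of all the $t_l$, unless it causes a collision. The two executions can thus be coupled to agree until the first collision. So, under $M_1$, a collision has probability at least $1/3$.

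Under $M_1$, given the history, each unrevealed $t_l$ is uniform on a union of at least $A/2$ arcs. A question about it is answered yes with probability at most $2/A$. The second rule reveals at most $12Q/A$ points. So at most $20Q/A$ points are revealed in expectation, and with probability at least $9/10$, at most $H=200Q/A$ points are revealed. We bound the probability of a collision among the first $\lfloor H\rfloor$ revealed points in two ways.

- Given its arc, a newly revealed point lies in a uniformly random one of $J$ segments. This gives the bound $3H^2/J$.
- Just after a point is revealed, the probability that some unrevealed point lies in the same or an adjacent segment is at most $6n/(AJ)$. This gives the bound $6Hn/(AJ)$.

Both bounds must be at least $1/3-1/10$. Hence $Q=\Omega(A\sqrt J+A^2J/n)$. The second term is $\Omega(\min\{d,N\}N/n)$. The first is $\Omega(\sqrt{dN})$ if $N\ge d$, and otherwise $\sqrt{dN}\le d$.

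Finally, suppose that the algorithm inspects at most $H'$ points, and reveal each one when it is first inspected. A collision then has probability at most $3H'^2/(AJ)$, so $H'=\Omega(\sqrt N)$. □

*Remark.* The trade-off with the sample size is also tight in a wide range. For a fixed dimension bound of at least 3, Corollary 5.2 matches Theorem 6.1 up to logarithmic factors whenever $N\ge d$ and $n\le\max\{d,N^{2/3}\}$.

## A Appendix

We prove Lemma 6.1. No constant below depends on $A$ or $J$.

*A sparse curve.* Let $\beta(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and let $\beta(t)=0$ otherwise. For $t\in\mathbb R/A\mathbb Z$, normalize the vector $(\beta(t-b))_{b\in\mathbb Z/A\mathbb Z}$ to unit length. On the arc $[b,b+1]$, only the coordinates $b-1,\dots,b+2$ can be nonzero.

The support determines $b=\lfloor t\rfloor$. Since $(\log\beta)''<0$, the ratio of coordinate $b+1$ to coordinate $b$ has positive derivative on this arc. So the curve is a smooth embedding. Shifting $t$ by 1 permutes the coordinates cyclically, and parameters at distance at least 4 give orthogonal vectors.

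Let $a$ be the unit-speed parametrization of this curve. For $A\ge10$, each arc has the same constant length $\kappa$. By the shift symmetry and compactness,
$$\|a''\|=O(1),\qquad\|a(t)-a(t')\|=\Omega(\min\{1,\mathrm{dist}(t,t')\}).$$

*The embedding.* Give each segment length $4\pi+4$, and let $R=(4\pi+4)J/\kappa$. Then $\mathcal C$ has length $\kappa AR$. Take $J$ large enough that $R^2\ge2(m+1)$, and define
$$\psi(\theta)=\big(\sqrt{R^2-m-1},\ \cos\theta_1,\sin\theta_1,\dots,\cos\theta_{m+1},\sin\theta_{m+1}\big),\qquad\Phi(t,\theta)=a(t/R)\otimes\psi(\theta).$$
Property (iii) is immediate. We have $\|\psi\|=R$ and $\langle a,a'\rangle=0$, so the first partial derivatives of $\Phi$ are orthonormal. Its second derivatives are $O(1)$.

Inner products of values of $a$ lie in $[0,1]$, and inner products of values of $\psi$ lie in $[0,R^2]$. Expanding the squared distance therefore gives
$$\|\Phi(t,\theta)-\Phi(t',\theta')\|\ge\max\big\{R\,\|a(t/R)-a(t'/R)\|,\ \|\psi(\theta)-\psi(\theta')\|\big\}.$$
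This is $\Omega(\min\{1,\epsilon\})$, where $\epsilon$ is the distance between the parameters.

*The random map.* Attach independent uniform points $\xi_j\in\mathbb T^2$ to the segment endpoints. On segment $j$, represent $\xi_{j+1}-\xi_j$ by $(x,y)\in[-\pi,\pi)^2$. Starting from $\xi_j$, let $\eta$ move at unit speed right, up, left and down, through the distances
$$\pi+x/2,\qquad\pi+y/2,\qquad\pi-x/2,\qquad\pi-y/2.$$
After each move, insert a rotated copy of one fixed smooth left quarter turn that has length 1 and is straight near its ends.

The displacements of the four turns cancel. So the path has length $4\pi+4$ and arrives at $\xi_{j+1}$ heading right. Thus $\eta$ is smooth, $\|\eta'\|=1$ and $\|\eta''\|=O(1)$. On segment $j$, the difference $\eta(t)-\xi_j$ is determined by $t$ and $\xi_{j+1}-\xi_j$, and the latter is independent of $\xi_j$. This proves (iv).

The volume elements of the parametrizations of $M_1$ and $M_0$ are the constants 1 and $\sqrt2$. This proves (ii), and shows that both volumes are $O(AJ)$.

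*The reach.* By Theorem 4.18 of [8], the reach of a closed submanifold is
$$\inf_{p\ne q}\ \frac{\|q-p\|^2}{2\,\mathrm{dist}(q-p,\,T_p)},$$
where $p,q$ range over the manifold and $T_p$ is the tangent space at $p$. Both parametrizations have bounded second derivatives. Both map parameters at distance $\epsilon$ to points at distance $\Omega(\min\{1,\epsilon\})$.

If $\epsilon\le1$, Taylor's theorem bounds the denominator by $O(\epsilon^2)$, so the ratio is $\Omega(1)$. If $\epsilon>1$, the ratio is at least $\|q-p\|/2=\Omega(1)$. Both manifolds therefore have reach $\Omega(1)$, which proves (i). □
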